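# Learning Traps or Bounded Delay: Myopic Choice among Finitely Many Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short-lived agents take turns choosing one of finitely many linear Gaussian signals, and all realizations are public. Liang and Mu characterize the long-run outcomes when there is one payoff-relevant state and each subspace has a unique best set of sources. I drop the uniqueness assumption, allow any number of payoff-relevant states under quadratic loss, and determine the speed of learning to second order. Along every path, total posterior variance equals $\phi^2/(t-\tau+o(1))$, where $\phi$ is the best constant attainable in the subspace that the community keeps observing. So the community either trails a planner by a bounded number of periods or is worse by a constant factor. Signal counts stay within $O(\sqrt t)$ of the allocations that are efficient in that subspace, and no smaller exponent works for every number of payoff-relevant states. Without uniqueness, long-run frequencies can fail to exist on an open set of priors.

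## 1 Introduction

A person who chooses a source of information also changes which sources her successors will find useful. If everyone chooses for her own benefit, how far does the community fall behind a planner? Does the answer depend on there being a single question of interest, and a single best way to answer it?

I study these questions in the model of Liang and Mu (2017). Sources are noisy linear combinations of unknown Gaussian states. Agents arrive one at a time, and each samples the source that most reduces her own uncertainty. Liang and Mu's main result (their Theorems 2 and 3) is that long-run frequencies exist, and that their possible supports are exactly the minimal spanning sets that are best within their own subspace. A revision (Liang and Mu, 2018, Appendix B.2) sharpens convergence of frequencies to a bounded error in signal counts. These results assume one payoff-relevant state and uniqueness of the best set.

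Both assumptions exclude natural cases. Suppose two laboratories can measure a drug's efficacy equally well, each with an instrument that needs its own calibration. Then uniqueness fails. If physicians also care about side effects, there are several payoff-relevant states, an extension that Liang and Mu (2017, Section 9) describe as challenging.

My main result, Theorem 2, needs neither assumption. For any finite set of linear Gaussian sources that identifies the payoff-relevant states, any full-rank prior, and any way of breaking ties, total posterior variance at date $t$ is

$$\frac{\phi^2}{t-\tau+o(1)}.$$

Here $\phi$ is the best constant attainable in the subspace spanned by the sources that are observed infinitely often, and $\tau$ is a finite number. Relative to that subspace, the cumulative cost of myopia is therefore a finite number of observations. With one payoff-relevant state, it follows that each source is either abandoned after finitely many periods or belongs to one of the best sets in the subspace. Theorem 1 provides the converse: the best speed in any subspace generated by a spanning set of sources occurs on an open set of priors.

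The earlier conclusions about signal counts cannot all be kept at this level of generality. Theorem 3 gives eight sources and one payoff-relevant state for which long-run frequencies do not exist, on an open set of priors and however ties are broken. What survives is that counts remain within $O(\sqrt t)$ of a polytope of efficient allocations. Theorem 4 shows that the exponent $1/2$ is the best one valid for all numbers of payoff-relevant states, even when the optimum is unique. Under a regularity condition the distance is bounded, and this recovers Liang and Mu's results.

## 2 Model

The state $\theta\in\mathbb R^K$ has a Gaussian prior with positive definite covariance matrix $V^0$. There are $N$ sources, indexed by $[N]$. An observation of source $i$ is an independent draw of

$$X_i=c_i'\theta+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,1),\quad c_i\neq0.$$

Agent $t=1,2,\dots$ sees all earlier observations, samples one source, and predicts the vector $E'\theta$ under squared Euclidean loss. The matrix $E$ is nonzero and has dimensions $K\times r$, so $r$ is the number of payoff-relevant states. Liang and Mu's setting is $r=1$ and $E=(1,0,\dots,0)'$. In that case their Lemma 1 shows that signal choices are the same for a large class of other payoff functions.

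A set $\mathcal B\subset[N]$ is *spanning* if the span of $\{c_i:i\in\mathcal B\}$ contains the columns of $E$. It is a *minimal spanning set* if no proper subset is spanning. Write $\overline{\mathcal B}$ for the set of all sources whose coefficient vectors lie in that span. The only assumption on the *environment* $(c_1,\dots,c_N,E)$ is that $[N]$ is spanning.

## 3 Information Acquisition

Let $P=(V^0)^{-1}$ and $J_i=c_ic_i'$. After $q_i$ observations of each source $i$, the posterior precision matrix and the total posterior variance of the payoff-relevant states are

$$M(q)=P+\sum_iq_iJ_i,\qquad f(q)=\operatorname{Tr}\big(E'M(q)^{-1}E\big).$$

A *path* is a sequence of count vectors $m(t)$ with $m(0)=0$, where $m(t+1)$ minimizes $f$ among the vectors obtained by adding one observation to $m(t)$. Ties may be broken in any way. Throughout, $\mathcal A$ denotes the set of sources observed infinitely often along the path. Constants in asymptotic statements may depend on the environment, the prior and the path.

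## 4 Optimal Benchmark

For a spanning set $\mathcal B$, define

$$\phi(\mathcal B)=\min\Big\{\sum_{i\in\mathcal B}\|\beta_i\|\ :\ \beta_i\in\mathbb R^r,\ \sum_{i\in\mathcal B}c_i\beta_i'=E\Big\}.\tag{1}$$

When $r=1$, this is Liang and Mu's asymptotic standard deviation. Each minimizer gives a frequency vector with $\lambda_i=\|\beta_i\|/\phi(\mathcal B)$ on $\mathcal B$ and zeros elsewhere. Let $\Lambda(\mathcal B)$ be the set of these *efficient frequencies*.

A *certificate* for $\mathcal B$ is a $K\times r$ matrix $H$ such that

$$\operatorname{Tr}(E'H)=\phi(\mathcal B),\qquad\|H'c_i\|\le1\quad\text{for all }i\in\mathcal B.$$

Lemma 2 in the appendix shows that certificates exist and that $\Lambda(\mathcal B)$ is a polytope. A source with $\|H'c_i\|<1$ has zero weight in every member of $\Lambda(\mathcal B)$.

Let $n(t)$ minimize $f$ over all allocations of $t$ observations. The following benchmark is standard.

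**Proposition 1.** $1/f(n(t))=t/\phi([N])^2+O(1)$.

## 5 Main Results

The first result says that each subspace generated by a spanning set can hold the community's attention forever.

**Theorem 1.** *For every spanning set $\mathcal B$, there is a nonempty open set of priors under which every path uses only sources in $\overline{\mathcal B}$ and satisfies $\phi(\mathcal A)=\phi(\overline{\mathcal B})$.*

The main result shows that no other speeds occur, and describes every path to second order.

**Theorem 2.** *Fix any environment, prior and path. Then $\mathcal A$ is spanning, $\phi(\mathcal A)=\phi(\overline{\mathcal A})$, and the following hold.*

*(a) There is a real number $\tau$ such that*
$$f(m(t))=\frac{\phi(\overline{\mathcal A})^2}{t-\tau+o(1)}.$$

*(b) The distance from $m(t)$ to $t\Lambda(\mathcal A)$ is $O(\sqrt t)$.*

*(c) Every certificate $H$ for $\mathcal A$ has $\|H'c_i\|=1$ for all $i\in\mathcal A$. If $r=1$, then some member of $\Lambda(\mathcal A)$ has support $\mathcal A$, and $\mathcal A$ is a union of minimal spanning sets $\mathcal S$ with $\phi(\mathcal S)=\phi(\overline{\mathcal A})$.*

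*(d) Suppose that some member of $\Lambda(\mathcal A)$ has support $\mathcal A$, and that the support of every member spans the same subspace as $\mathcal A$. Then the distance in (b) is $O(1)$, and the $o(1)$ term in (a) is $O(1/t)$.*

To recover the earlier results, let $r=1$ and suppose that $\overline{\mathcal A}$ contains a unique best minimal spanning set $\mathcal S$, as Liang and Mu's Assumption 5 requires. Part (c) gives $\mathcal A=\mathcal S$. Then $\Lambda(\mathcal A)$ is a single vector $\lambda$ with support $\mathcal S$, and part (d) gives $m(t)=\lambda t+O(1)$.

Without any uniqueness assumption, the two theorems give a dichotomy.

**Corollary 1.** *Along every path, exactly one of the following holds.*

1. *Bounded delay: there is an integer $T$ such that $f(m(t+T))\le f(n(t))$ for all $t$.*
2. *Learning trap: $f(m(t))/f(n(t))$ converges to a number larger than 1.*

*Delay is bounded for every prior and path if and only if $\phi(\overline{\mathcal B})=\phi([N])$ for every spanning set $\mathcal B$. In particular, this is so when $E$ has rank $K$.*

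*Proof.* By Proposition 1 and Theorem 2(a), the first case holds when $\phi(\overline{\mathcal A})=\phi([N])$ and the second holds otherwise. Theorem 1 gives necessity of the stated condition. If $E$ has rank $K$, every spanning set has $\overline{\mathcal B}=[N]$. □

Thus the delay relative to a planner is either bounded or linear in $t$. It cannot grow like $\log t$ or $\sqrt t$.

**Example 1.** Let $\theta_1$ be payoff-relevant, and let the sources have means $\theta_1+\theta_2$, $\theta_2$, $\theta_1+\theta_3$ and $\theta_3$. These are the two laboratories of the introduction. They are also Example 1 of Liang and Mu (2017), which violates their uniqueness assumption. Every spanning set has $\phi=2$, so delay is bounded from every prior.

### 5.1 Proof Sketch for Theorem 2

Normalize $\phi(\mathcal A)=1$, so that efficient sampling raises the precision $1/f$ by one unit per period. A duality argument shows that agent $t$ raises it by at least $1-O(1/t)$. Summing these shortfalls gives only a logarithmic bound, so the task is to show that they cancel against gains in other periods.

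Consider two nearby dates at which no source yields a full unit. The observations made between them must be nearly efficient in the aggregate, since a large imbalance would have produced a larger loss than the per-period bound allows. If all the sources involved have already been sampled heavily, a block of $h$ periods loses roughly $\sqrt h/t$, rather than $h/t$.

Without uniqueness, there is no fixed set of heavily sampled sources, and counts may grow at many different rates. But there are only $N$ counts, so at each date they leave a wide gap somewhere. I choose the length of each block according to the location of that gap. Sources above the gap obey the square-root estimate. Sources below it interrupt too few blocks to matter. The total loss between dates $T$ and $2T$ is then at most a negative power of $T$, which is summable over doubling intervals.

## 6 Special Correlation Structures

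Two constructions mark the limits of Theorem 2. The first shows that the polytope in part (b) cannot be replaced by a single frequency vector.

**Theorem 3.** *Let $K=3$, let $\theta_1$ be the only payoff-relevant state, and let $c_i=(1,a_i)'$, where*

$$\begin{aligned}a_1&=(-13,-8),&a_2&=(0,16),&a_3&=(13,-8),&a_4&=(4,17),\\a_5&=(-8,-13),&a_6&=(16,0),&a_7&=(-8,13),&a_8&=(17,4).\end{aligned}$$

*There is a nonempty open set of priors under which, along every path, $m(t)/t$ does not converge and sources 4 and 8 are each observed $\Theta(\log t)$ times by date $t$.*

The community alternates between the sets $\{1,2,3\}$ and $\{5,6,7\}$ in geometrically lengthening spells. Using either set gradually changes the relative uncertainty about the two biases, until a single observation of source 4 or 8 moves attention to the other set. No two of the $a_i$ are parallel, so every spanning set spans $\mathbb R^3$. By Corollary 1, this perpetual cycling costs only a bounded delay.

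The second construction shows that counts can be far from a unique optimum when several states are payoff-relevant.

**Theorem 4.** *For every $r\ge2$, there are an environment with $r$ payoff-relevant states, a prior and a path with the following properties. The set $\Lambda([N])$ is a single vector $\lambda^*$, and $m(t)/t\to\lambda^*$. By date $t$, sources outside the support of $\lambda^*$ have been observed $\Omega(t^{\gamma_r})$ times, where*

$$\gamma_r=\frac{2^{r-1}-1}{2^r-1}.$$

Since $\gamma_2=1/3$, bounded errors in counts already fail with two payoff-relevant states. Since $\gamma_r\to1/2$, the exponent in Theorem 2(b) cannot be lowered uniformly in $r$.

## 7 Related Literature

The closest work is Liang and Mu (2017, 2018), published as Liang and Mu (2020). The idea behind Theorem 1, a prior that is precise inside a subspace and diffuse outside it, is theirs. So is the insight behind the first-order Lemma 4, that agents eventually rank sources correctly within the subspace they keep observing. Their bounded-error result under uniqueness also passes through a logarithmic bound. The new contributions here are the second-order analysis without uniqueness and for arbitrary $r$, and the two constructions in Section 6. Liang, Mu and Syrgkanis (2018) study environments without redundant sources, including an extension to several payoff-relevant states.

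Program (1) and its dual come from experimental design (Elfving, 1952; Studden, 1971; Sagnol, 2011), where adding one observation at a time goes back to Wynn (1970) and Fedorov (1972). Mussmann (2026) obtains a multiplicative guarantee for greedy selection without repetition when $E=I$. He also works with the reciprocal of total variance, and the one-step bound in Lemma 1 appears in his analysis for that case.

Lemma 3 is an elementary error bound of the kind due to Hoffman (1952). The cancellation of losses is related to boundedness theorems for the perceptron (Block and Levin, 1970) and for error diffusion (Adler et al., 2005). Those results use a fixed norm. Here the norm is determined by past choices and may degenerate.

## 8 Extensions

**Bundled Sources.** Suppose source $i$ delivers several conditionally independent signals at once, with coefficient vectors forming the columns of a matrix $c_i$. This includes agents who choose a fixed number of signals per period, since each possible batch can be treated as a source. Theorem 2 continues to hold, apart from the statement about $r=1$ in part (c). The proof is unchanged once spans are read as column spans, each $\beta_i$ as a matrix, all Euclidean norms as Frobenius norms, and $s_i$ below as the largest eigenvalue of $c_i'M^{-1}c_i$.

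## 9 Conclusion

With finitely many linear Gaussian sources and quadratic loss, the lasting cost of myopia comes from the choice of subspace. Within that subspace the community loses only finitely many observations, even when its frequencies never settle.

Some questions remain. Theorems 1 and 2 identify the possible speeds exactly, but they do not say which of several tied sets of sources can survive. I also do not know whether the distance in Theorem 2(b) is always bounded when $r=1$.

## A Preliminaries

For $K\times r$ matrices, write

$$\langle X,Y\rangle=\operatorname{Tr}(X'Y),\qquad\|X\|^2=\langle X,X\rangle,\qquad\|X\|_M^2=\langle X,MX\rangle,\qquad|X|_i=\|X'c_i\|.$$

Thus $\|X\|_{M(q)}^2=\|X\|_P^2+\sum_iq_i|X|_i^2$. For a nonnegative vector $x$, let $|x|$ be the sum of its coordinates. The letter $C$ denotes a positive constant that may change from line to line.

Call $H$ *admissible* if $\langle E,H\rangle=1$. Define

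$$\pi(q)=1/f(q),\qquad H(q)=\pi(q)M(q)^{-1}E,\qquad s_i(q)=c_i'M(q)^{-1}c_i.$$

The matrix $H(q)$ is admissible. Each $s_i$ is nonincreasing in $q$, and $q_is_i(q)\le1$ because $M(q)\succeq q_iJ_i$. Along a path, write $\pi_t,H_t,M_t$ for the values at $m(t)$. The *gain* $g_t=\pi_{t+1}-\pi_t$ is the largest increase in $\pi$ available from one observation.

**Lemma 1.** *Every admissible $H$ satisfies*

$$\|H\|_{M(q)}^2=\pi(q)+\|H-H(q)\|_{M(q)}^2.\tag{2}$$

*One more observation of source $i$ raises $\pi$ by at least $|H(q)|_i^2/(1+s_i(q))$.*

*Proof.* We have $M(q)H(q)=\pi(q)E$. So $\|H(q)\|_{M(q)}^2=\pi(q)$, and $M(q)H(q)$ is orthogonal to $X=H-H(q)$. This gives (2).

By (2), the new value of $\pi$ is the minimum over such $X$ of
$$\pi(q)+\|X\|_{M(q)}^2+|H(q)+X|_i^2.$$
Cauchy–Schwarz gives $|X|_i^2\le s_i\|X\|_{M(q)}^2$. The claim now follows from the inequality

$$\|x\|^2/s+\|w+x\|^2\ge\|w\|^2/(1+s),\tag{3}$$

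which holds for all vectors $x,w$ and all $s>0$. □

**Lemma 2.** *Let $\mathcal B$ be spanning and write $\phi=\phi(\mathcal B)$.*

*(i) A certificate for $\mathcal B$ exists.*

*(ii) If $\lambda\in\Lambda(\mathcal B)$ and $H$ is admissible, then $\sum_i\lambda_i|H|_i^2\ge1/\phi^2$.*

*(iii) Let $H^*$ be a certificate. A probability vector $\lambda$ supported in $\mathcal B$ belongs to $\Lambda(\mathcal B)$ if and only if $\sum_i\lambda_iJ_iH^*=E/\phi$.*

*Proof.* As a function of $E$, the value of (1) is a norm on the matrices with columns in the span of $\mathcal B$. Its unit ball is the convex hull of the matrices $c_i\beta'$ with $i\in\mathcal B$ and $\|\beta\|\le1$. Its dual norm is therefore $\max_{i\in\mathcal B}|H|_i$. A finite-dimensional norm equals its double dual, which gives (i).

Let $\beta$ be a minimizer with associated frequencies $\lambda$. For admissible $H$,

$$1=\sum_i\langle\beta_i,H'c_i\rangle\le\phi\sum_i\lambda_i|H|_i\le\phi\Big(\sum_i\lambda_i|H|_i^2\Big)^{1/2}.$$

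This is (ii). Next, $\phi=\sum_i\langle\beta_i,H^{*\prime}c_i\rangle\le\sum_i\|\beta_i\|=\phi$. Equality forces $\beta_i=\phi\lambda_iH^{*\prime}c_i$, which gives the equation in (iii). Conversely, if that equation holds, the same formula defines a feasible $\beta$ with $\|\beta_i\|\le\phi\lambda_i$. These norms must sum to at least $\phi$, so all the inequalities bind. □

**Lemma 3.** *Let $G$ be a linear map from $\mathbb R^N$ to a normed space. There is a constant $C$ such that every $q\ge0$ can be written as $q=x+y$ with $x,y\ge0$, $Gx=0$ and $|y|\le C\|Gq\|$.*

*Proof.* Maximize $|x|$ subject to $0\le x\le q$ and $Gx=0$, and put $y=q-x$. No nonzero nonnegative vector in the kernel of $G$ is supported within the support of $y$, since a small multiple of it could be added to $x$. If $y\neq0$, compactness bounds $\|G\cdot\|$ away from zero on the probability vectors supported there. There are finitely many possible supports, and $Gy=Gq$. □

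**Lemma 4.** *Along every path, $\mathcal A$ is spanning, $\phi(\mathcal A)=\phi(\overline{\mathcal A})$, and $\pi_t/t\to1/\phi(\mathcal A)^2$.*

*Proof.* By Lemmas 1 and 2(ii), every spanning set $\mathcal B$ satisfies

$$g_t\ge\frac{\phi(\mathcal B)^{-2}}{1+\max_{i\in\mathcal B}s_i(m(t))}.\tag{4}$$

Taking $\mathcal B=[N]$ shows that $\pi_t\to\infty$. If $\mathcal A$ were not spanning, some admissible $H$ would have $|H|_i=0$ for all $i\in\mathcal A$. Then (2) would keep $\pi_t$ bounded. So $\mathcal A$ is spanning.

For $i\in\mathcal A$ we have $s_i\le1/m_i\to0$. Since $\sqrt{s_i}$ is a norm of $c_i$, also $s_i\to0$ for all $i\in\overline{\mathcal A}$. Hence (4) gives $\liminf\pi_t/t\ge\phi(\overline{\mathcal A})^{-2}$. Applying (2) to $H^*/\phi(\mathcal A)$, where $H^*$ is a certificate for $\mathcal A$, gives $\pi_t\le t/\phi(\mathcal A)^2+C$. As $\phi(\overline{\mathcal A})\le\phi(\mathcal A)$, the two rates coincide. □

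*Proof of Proposition 1.* Let $\phi=\phi([N])$ and let $H^*$ be a certificate for $[N]$. Applying (2) to $H^*/\phi$ gives $\pi(q)\le|q|/\phi^2+C$. Conversely, take $\lambda\in\Lambda([N])$. For $t\ge N$ there is an integer vector $q\ge(t-N)\lambda$ with $|q|=t$. Lemma 2(ii) gives $\pi(q)\ge\sum_iq_i|H(q)|_i^2\ge(t-N)/\phi^2$. □

## B Proof of Theorem 1

The function $\phi$ takes finitely many values. Choose $\eta>0$ so that none lies in the interval $(\phi(\overline{\mathcal B}),\sqrt{1+\eta}\,\phi(\overline{\mathcal B})]$. Let $\mathcal I\subset\mathcal B$ index a basis of the span of $\mathcal B$. For $j\notin\overline{\mathcal B}$, regression under the prior gives

$$c_j'\theta=\sum_{i\in\mathcal I}\alpha_{ji}c_i'\theta+\zeta_j,$$

where $\zeta_j$ is independent of $(c_i'\theta)_{i\in\mathcal I}$ and has variance $v_j$. Consider the priors that satisfy

$$c_i'V^0c_i<\eta\quad(i\in\overline{\mathcal B}),\qquad v_j>(1+\eta)\Big(\sum_i|\alpha_{ji}|\Big)^2\quad(j\notin\overline{\mathcal B}).\tag{5}$$

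This set is open. It contains $V^0=\delta\Pi+\delta^{-1}(I-\Pi)$ for small $\delta$, where $\Pi$ is the orthogonal projection onto the span of $\mathcal B$.

Suppose only sources in $\overline{\mathcal B}$ have been observed so far. Then $\zeta_j$ is still independent of $(c_i'\theta)_{i\in\mathcal I}$, hence of $E'\theta$, and still has variance $v_j$. An observation of any source $i$ reduces $f$ by $\|E'M^{-1}c_i\|^2/(1+s_i)$, where $E'M^{-1}c_i$ is the posterior covariance of $E'\theta$ with $c_i'\theta$.

Let $\psi=\max_{i\in\mathcal I}\|E'M^{-1}c_i\|$, which is positive because $\mathcal I$ is spanning. Some source in $\mathcal I$ reduces $f$ by at least $\psi^2/(1+\eta)$. A source $j\notin\overline{\mathcal B}$ reduces it by at most $\psi^2(\sum_i|\alpha_{ji}|)^2/(1+v_j)$, which is strictly less. By induction, all choices lie in $\overline{\mathcal B}$.

It follows that $\phi(\mathcal A)\ge\phi(\overline{\mathcal B})$. Inequality (4) and Lemma 4 give $\phi(\mathcal A)\le\sqrt{1+\eta}\,\phi(\overline{\mathcal B})$. The choice of $\eta$ forces $\phi(\mathcal A)=\phi(\overline{\mathcal B})$. □

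## C Proof of Theorem 2

### C.1 Reduction and a Logarithmic Bound

Lemma 4 proves the opening assertions. After some date, only sources in $\mathcal A$ are used. Restart the process at that date, delete the other sources, and replace $\theta$ by its projection onto the span of $\mathcal A$, with the marginal posterior as the new prior. The continuation is a path in this smaller environment. Certificates project to certificates, and shifting dates and counts by constants does not affect (a)–(d). We may also rescale $E$.

So assume that $\mathcal A=[N]$, that the $c_i$ span $\mathbb R^K$, and that $\phi([N])=1$. Write $\Lambda=\Lambda([N])$. All dates below are taken sufficiently large.

Fix any certificate $H^*$, which is now admissible. Put $D_t=\|H_t-H^*\|_{M_t}^2$ and define the *loss*

$$L_t=t+\|H^*\|_P^2-\pi_t=\sum_im_i(t)\big(1-|H^*|_i^2\big)+D_t.\tag{6}$$

The second equality is (2). Thus $0\le D_t\le L_t$ and $L_{t+1}-L_t=1-g_t$. By Lemma 4, $L_t=o(t)$.

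Define the linear map $Gx=\sum_ix_i(J_iH^*-E)$. By Lemma 2(iii), the nonnegative vectors in its kernel are exactly the nonnegative multiples of members of $\Lambda$. Lemma 2(ii) therefore gives

$$\sum_ix_i\big(1-|H|_i^2\big)\le0\qquad\text{if }x\ge0,\ Gx=0\text{ and }H\text{ is admissible}.\tag{7}$$

Since $M_tH_t=\pi_tE$, we have

$$M_t(H^*-H_t)=Gm(t)+L_tE+Q,\qquad Q=PH^*-\|H^*\|_P^2E.\tag{8}$$

The largest eigenvalue of $M_t$ is at most $Ct$, so $\|M_tX\|^2\le Ct\|X\|_{M_t}^2$ for every $X$. Together with (8) and $D_t\le L_t\le t$, this gives $\|Gm(t)\|\le C(1+\sqrt{tL_t})$. Lemma 3 then yields

$$m(t)=x+y,\qquad x,y\ge0,\qquad Gx=0,\qquad|y|\le C\big(1+\sqrt{tL_t}\big).\tag{9}$$

Writing $x=|x|\lambda$ with $\lambda\in\Lambda$ shows that $m(t)$ is within $2|y|$ of $t\Lambda$.

Because $L_t=o(t)$, eventually $|x|\ge t/2$. Also $x_is_i\le m_is_i\le1$. By Lemma 1 and (7),

$$g_t(|x|+N)\ge\sum_ix_i(1+s_i)g_t\ge\sum_ix_i|H_t|_i^2\ge|x|.$$

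Consequently

$$L_{t+1}-L_t\le2N/t,\qquad\text{and hence}\qquad L_t\le C\log t.\tag{10}$$

### C.2 Controlling the Loss over a Block

**Lemma 5.** *Let $T$ be large, $T\le u<v\le2T$ and $1\le n\le T$. Suppose every source sampled between dates $u$ and $v$ has $m_i(u)\ge n$. Then*

$$L_v-L_u\le C(\log T)^{3/2}\,\frac{\sqrt{T(v-u)}}{n^{3/2}},$$

*where $C$ does not depend on $T,u,v,n$.*

*Proof.* Call a date $t$ *losing* if $g_t<1$, and write $\ell_i(t)=1-|H_t|_i^2$. At a losing date, Lemma 1 gives $\ell_i(t)\ge-s_i\ge-1/m_i(t)$. Moreover,

$$\sum_im_i(t)\ell_i(t)=t-\pi_t+\|H_t\|_P^2\le L_t+\big(\|H^*\|_P+\sqrt{D_t}\big)^2\le C\log t.$$

Each term on the left is at least $-1$. So at every losing date,

$$-\frac1{m_i(t)}\le\ell_i(t)\le\frac{C\log t}{m_i(t)}\qquad\text{for all }i.\tag{11}$$

If none of the dates $u,\dots,v-1$ is losing, then $L_v\le L_u$. Otherwise let $a$ and $b$ be the first and last losing dates among them. By (10),
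$$L_v-L_u\le L_b-L_a+2N/T.$$
The last term is within the claimed bound because $n\le T$. It remains to bound $L_b-L_a$, which we may assume is positive.

Let $d=m(b)-m(a)$ and $h=b-a$. Then $1\le h\le T$ and $L_b-L_a\le2Nh/T$. Applying (2) at date $b$ to $H_a$ gives

$$\|H_a-H_b\|_{M_b}^2=L_b-L_a-\sum_id_i\ell_i(a)\le\frac{2Nh}T+\frac hn\le\frac{Ch}n.\tag{12}$$

Next, $M_aH_a=\pi_aE$ and $M_bH_b=\pi_bE$ imply

$$Gd=M_b(H_a-H_b)-\sum_id_iJ_i(H_a-H^*)-(L_b-L_a)E.$$

By (12), the first term has norm at most $C\sqrt{Th/n}$. If $d_i>0$, then $n|H_a-H^*|_i^2\le D_a\le C\log T$, so the second term has norm at most $Ch\sqrt{(\log T)/n}$. The third has norm at most $Ch/T$. Since $h,n\le T$, we obtain

$$\|Gd\|\le C\sqrt{Th(\log T)/n}.$$

Use Lemma 3 to write $d=x+y$ with $x,y\ge0$, $Gx=0$ and $|y|\le C\|Gd\|$. Applying (2) at date $a$ to $H_b$ gives $\pi_a\le\pi_b-\sum_id_i|H_b|_i^2$. Hence, by (7) and (11),

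$$L_b-L_a\le\sum_id_i\ell_i(b)\le\sum_iy_i\ell_i(b)\le\frac{C|y|\log T}n.$$

The last step uses that $y_i>0$ implies $d_i>0$, and so $m_i(b)\ge n$. Substituting the bound on $|y|$ proves the lemma. □

### C.3 Convergence of the Loss

Fix a large $T$ and a date $T'\in[T,2T]$. Let $\varepsilon=5^{-N-1}$ and set

$$\kappa_k=T^{5^k\varepsilon},\qquad k=0,\dots,N+1.$$

Then $\kappa_{k+1}=\kappa_k^5\le T$. Divide the periods between $T$ and $T'$ into consecutive blocks as follows.

Suppose a block starts at date $u$. The $N+1$ intervals $[T/\kappa_{k+1},T/\kappa_k)$, for $k=0,\dots,N$, are disjoint. So one of them contains none of the $N$ counts $m_i(u)$. Choose such a $k$ and call it the *level* of the block. Call source $i$ *heavy* if $m_i(u)\ge T/\kappa_k$. Otherwise call it *light*, in which case $m_i(u)<T/\kappa_k^5$. End the block after $\lceil\kappa_k^4\rceil$ periods, immediately after the first observation of a light source, or at $T'$, whichever comes first.

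Consider the level-$k$ blocks that contain a light observation. Each ends with an observation of a source whose count was below $T/\kappa_k^5$. There are at most $2NT/\kappa_k^5$ such observations on the whole path. By (10), each of these blocks raises $L$ by at most $4N\kappa_k^4/T$. Together they contribute at most $8N^2/\kappa_k$.

The other level-$k$ blocks use only heavy sources, and all but at most one have full length. So there are at most $2T/\kappa_k^4$ of them. By Lemma 5 with $n=T/\kappa_k$, each raises $L$ by at most $C(\log T)^{3/2}\kappa_k^{7/2}/T$. Together they contribute at most $C(\log T)^{3/2}\kappa_k^{-1/2}$.

Summing over levels and using $\kappa_k\ge T^\varepsilon$ gives $L_{T'}-L_T\le CT^{-\varepsilon/3}$. Applying this at $T,2T,4T,\dots$ and adding yields

$$\sup_{t\ge T}L_t\le L_T+CT^{-\varepsilon/3}.$$

So the nonnegative sequence $L_t$ is bounded and has $\limsup L_t\le\liminf L_t$. It therefore converges.

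### C.4 Parts (a), (b) and (c)

By (6), $t-\pi_t$ converges, which is (a). Part (b) follows from (9) and the boundedness of $L_t$. Every $m_i(t)$ tends to infinity, so (6) also forces $|H^*|_i=1$ for all $i$. The certificate was arbitrary, and this proves the first statement in (c).

Now let $r=1$. Changing the signs of sources, assume $c_i'H^*=1$ for all $i$. Then $Gx=\sum_ix_i(c_i-E)$. Stiemke's (1915) lemma states that for vectors $v_1,\dots,v_N$, either $\sum_ix_iv_i=0$ for some strictly positive $x$, or some $w$ has $w'v_i\le0$ for all $i$ with at least one strict inequality.

Suppose the second alternative held for $v_i=c_i-E$. For small $\delta>0$, the vector $H=H^*+\delta(w-(w'E)H^*)$ would satisfy

$$E'H=1,\qquad c_i'H=1+\delta w'(c_i-E)\in[0,1],$$

with $c_i'H<1$ for some $i$. This certificate contradicts the first statement in (c). Hence $\Lambda$ has a member with full support.

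Finally, $\Lambda=\{x\ge0:\sum_ix_ic_i=E\}$, since multiplying this equation by $H^{*\prime}$ gives $|x|=1$. The vectors $c_i$ in the support $\mathcal S$ of an extreme point are linearly independent. So $\mathcal S$ is a minimal spanning set with $\phi(\mathcal S)=1$. The full-support member is a convex combination of extreme points, so these sets cover $[N]$.

### C.5 Part (d)

By (c) and (6), $L_t=D_t$. Put $R_t=\sqrt{tD_t}$. In view of (6) and (9), it suffices to show that $R_t$ is bounded.

By hypothesis, $\sum_i\lambda_iJ_i$ is positive definite for every $\lambda$ in the compact set $\Lambda$. Part (b) then gives $M_t\succeq(t/C)I$. So $s_i\le C/t$, and $X=H_t-H^*$ satisfies $\|X\|\le CR_t/t$.

Let $\xi_i=\langle X,J_iH^*\rangle$ and $\xi=\max_i\xi_i$. Since $\langle X,E\rangle=0$, we have $\langle X,Gq\rangle=\sum_iq_i\xi_i$ for every $q$. For a full-support $\lambda\in\Lambda$ this gives $\sum_i\lambda_i\xi_i=0$, and hence $\max_i|\xi_i|\le C\xi$. Take the inner product of (8) with $-X$ and use (9):

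$$\frac{R_t^2}t=-\sum_iy_i\xi_i-\langle X,Q\rangle\le C(1+R_t)\xi+\frac{CR_t}t.$$

Thus $\xi\ge R_t/(Ct)$ whenever $R_t$ exceeds a sufficiently large constant. Also $|H_t|_i^2\ge1+2\xi_i$, so Lemma 1 gives $g_t\ge(1+2\xi)/(1+C/t)$. Hence there are constants $\bar R,\delta>0$ such that $R_t\ge\bar R$ implies $g_t\ge1+\delta R_t/t$. In that case

$$R_{t+1}^2\le(1+1/t)(R_t^2-\delta R_t)\le R_t^2,$$

where the last inequality holds for large $t$ because $R_t=O(\sqrt t)$. If instead $R_t<\bar R$, then (10) gives $R_{t+1}^2\le2(\bar R^2+2N)$. So $R_t$ is bounded. □

## D Proof of Theorem 3

Treat the $a_i$ as column vectors and write

$$M_t=\begin{pmatrix}P_{11}+t&y_t'\\y_t&B_t\end{pmatrix}.$$

Then $\pi_t=P_{11}+t-y_t'B_t^{-1}y_t$. Source $i$ adds $a_i$ to $y$ and $a_ia_i'$ to $B$. Each agent therefore minimizes

$$(y+a_i)'(B+a_ia_i')^{-1}(y+a_i).\tag{13}$$

### D.1 Choices at Six Positions

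Let $p_1=(9,0)$, $p_2=(-4,-8)$ and $p_3=(-4,8)$. Let $\tilde p_j$ be $p_j$ with its coordinates exchanged. We have

$$p_1+a_1=p_2,\qquad p_2+a_2=p_3,\qquad p_3+a_3=p_1,\qquad p_2+a_4=\tilde p_1.$$

The values of $\|p_j+a_i\|^2$ are as follows.

| | $a_1$ | $a_2$ | $a_3$ | $a_4$ | $a_5$ | $a_6$ | $a_7$ | $a_8$ |
|---|---|---|---|---|---|---|---|---|
| $p_1$ | **80** | 337 | 548 | 458 | 170 | 625 | 170 | 692 |
| $p_2$ | 545 | **80** | 337 | **81** | 585 | 208 | 169 | 185 |
| $p_3$ | 289 | 592 | **81** | 625 | 169 | 208 | 585 | 313 |

Put $\rho=B_{11}/B_{22}$. For $\delta>0$, call $B$ *regular* if $\rho\in[0.8,1.25]$, $B_{22}\ge1/\delta$ and $|B_{12}|\le\delta B_{22}$. Suppose $B$ is regular and $\|y-p_j\|<\delta$. Then $B_{11}$ times (13) equals $z_1^2+\rho z_2^2+O(\delta)$ uniformly, where $z=p_j+a_i$.

The quantity $z_1^2+\rho z_2^2$ is at most $1.25\cdot81<102$ for the bold entries, and at least $0.8\cdot169>135$ for the others. At $p_2$, it equals $16+64\rho$ for source 2 and $81\rho$ for source 4, and these cross at $\rho=16/17$. We can therefore fix $\delta$ so small that the following rules hold whenever $B$ is regular.

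- Within $\delta$ of $p_1$ the agent chooses source 1, and within $\delta$ of $p_3$ she chooses source 3.
- Within $\delta$ of $p_2$ she chooses source 2 or 4. She chooses 2 if $\rho\ge0.95$, and 4 if $\rho\le0.93$.
- The same rules hold at the $\tilde p_j$, with source $i+4$ in place of $i$ and $1/\rho$ in place of $\rho$.

### D.2 Alternating Spells

Take $\Gamma$ large. Consider priors with $P_{11}>1$, with $\|y_0-p_2\|<\delta$, and with all entries of $B_0-\Gamma I$ smaller than 1 in absolute value. For large $\Gamma$ these conditions define a nonempty open set of positive definite matrices. Constants below do not depend on $\Gamma$.

I claim that $B_t$ is always regular. This holds at date 0. Suppose it holds before date $t$, so that the rules govern all observations up to $t$. Then $y$ keeps a fixed offset from one of the six positions. Time divides into *spells*, which end alternately with an observation of source 4 and of source 8.

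Neither source 2 nor source 6 is chosen twice in a row. So at dates $s\le t$, both diagonal entries of $B_s$ lie between $(\Gamma+s)/C$ and $C(\Gamma+s)$. One observation thus changes $\rho$ and $1/\rho$ by at most $C/(\Gamma+s)$.

Consider a spell at the positions $p_j$ that starts with $\rho\in[0.99,1.09]$, as the first spell does. Each full round of sources $1,2,3$ adds

$$a_1a_1'+a_2a_2'+a_3a_3'=\operatorname{diag}(338,384)\tag{14}$$

to $B$. Each round therefore moves $\rho$ toward $338/384<0.89$. The spell cannot end at a visit to $p_2$ with $\rho\ge0.95$, and it must end at a visit with $\rho\le0.93$. For large $\Gamma$, it follows that $\rho$ stays in $[0.92,1.1]$ during the spell and lies in $[0.92,0.96]$ when the spell is completed. The next spell then starts with $1/\rho\in[0.99,1.09]$, and the symmetric argument applies. Hence $\rho\in[0.8,1.25]$ at date $t$.

A completed spell changes $\rho$ or $1/\rho$ by at least $0.03$. If it starts at date $s$, it therefore lasts at least $(\Gamma+s)/C$ periods. So there are at most $1+Ct/\Gamma$ spells by date $t$. By (14), each changes $B_{12}$ by a bounded amount. Thus $|B_{12}|\le C(\Gamma+t)/\Gamma\le\delta B_{22}$ for large $\Gamma$. Also $B_{22}\ge\Gamma-1\ge1/\delta$. This proves the claim.

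By (14), a spell starting at date $s$ also lasts at most $C(\Gamma+s)$ periods, since otherwise $\rho$ (or $1/\rho$) would fall below $0.92$. So there are $\Theta(\log t)$ spells by date $t$, which gives the counts of sources 4 and 8.

Finally, $\rho$ is infinitely often at most $0.96$ and infinitely often at least $1/0.96$. If $m(t)/t$ converged, then $B_t/t$ would converge to a matrix with positive diagonal, and $\rho$ would converge. Hence $m(t)/t$ does not converge. □

## E Proof of Theorem 4

### E.1 The Environment and the Path

The states are $\omega_1,\dots,\omega_r$ and $b_1,\dots,b_r$. Identify each linear combination of states with its coefficient vector, and let $E=(\omega_1,\dots,\omega_r)/r$. Put $u_1=\omega_1$ and $u_k=\omega_k+b_{k-1}$ for $k\ge2$. The sources are

$$u_k+b_k\ \text{ and }\ u_k-b_k\quad(1\le k\le r),\qquad\omega_k\quad(2\le k\le r).$$

The matrix $H^*=rE$ has $\langle E,H^*\rangle=1$ and $|H^*|_i=1$ for every source, so $\phi([N])\ge1$. Writing $\omega_1$ as the average of $u_1\pm b_1$ and using the sources $\omega_k$ attains this value. So $\phi([N])=1$ and $H^*$ is a certificate.

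Consider column $k$ of the equation in Lemma 2(iii). For $k\ge2$, its $b_{k-1}$ coordinate forces zero weight on $u_k\pm b_k$, and then $\omega_k$ must have weight $1/r$. The first column forces weight $1/(2r)$ on each of $u_1\pm b_1$. These weights form the unique member $\lambda^*$ of $\Lambda([N])$.

Consider precision matrices of the form

$$M=\sum_{k\ge2}q_k\omega_k\omega_k'+\sum_{k\ge1}\Big[n_k(u_ku_k'+b_kb_k')+x_k(u_kb_k'+b_ku_k')\Big].$$

Take the prior with $q_k=n_k=\Gamma\ge4$ and $x_k=1/2$. It is positive definite because the $u_k$ and $b_k$ form a basis. Observing $\omega_k$ raises $q_k$ by one. Observing $u_k\pm b_k$ raises $n_k$ by one and changes $x_k$ by $\pm1$.

For large $\Gamma$, this prior satisfies (5) with $\mathcal B=[N]$. Appendix B and Theorem 2 then give $\phi(\mathcal A)=1$ and $m(t)/t\to\lambda^*$ on every path. In particular, $n_1$ and all the $q_k$ are of order $t$.

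Changing the signs of $b_k,\dots,b_r$ and $\omega_{k+1},\dots,\omega_r$ reverses $x_k$, leaves the other parameters fixed, and preserves total variance. So $\pi$ is even in $x_k$. It is also concave in $x_k$, because (2) expresses it as a minimum of affine functions. When $|x_k|=1/2$, the source that sends $x_k$ to $-x_k$ is therefore weakly better than the one that sends it to $3x_k$.

Hence there is a path on which $|x_k|=1/2$ at all dates and for all $k$. Fix that path. By evenness, the better source at level $k$ has the same gain as adding $u_ku_k'+b_kb_k'$ to $M$. It remains to show that $n_2\ge t^{\gamma_r}/C$ for large $t$.

### E.2 A Lower Bound on Counts

By Theorem 2(a), $\sum_{t=T}^{2T-1}(g_t-1)\to0$. So for every large $T$, the interval $[T,2T)$ contains a date with $g_t\le1+2/t$. Since $n_2$ is nondecreasing, it suffices to prove the bound at such dates. All limits below are taken along them.

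Write $\sigma(v)=v'M_t^{-1}v$ and

$$y_k=H_t'\omega_k,\qquad z_k=H_t'b_k,\qquad w_k=H_t'u_k.$$

Thus $w_1=y_1$, and $w_k=y_k+z_{k-1}$ for $k\ge2$. Repeat the proof of Lemma 1 for the addition of $u_ku_k'+b_kb_k'$, splitting $\|X\|_M^2$ into two equal halves and applying (3) to each. This gives

$$\frac{\|w_k\|^2}{1+2\sigma(u_k)}+\frac{\|z_k\|^2}{1+2\sigma(b_k)}\le g_t\le1+\frac2t.\tag{15}$$

Since $M_t\succeq(n_k-\tfrac12)(u_ku_k'+b_kb_k')$, both $\sigma(u_k)$ and $\sigma(b_k)$ are at most $2/n_k\le1/2$. So (15) gives $\|w_k\|,\|z_k\|\le2$. Also $\sigma(\omega_k)\le C/t$ for every $k$. For $k\ge2$ this implies

$$\sigma(u_k)\le2\sigma(\omega_k)+2\sigma(b_{k-1})\le C/n_{k-1}.$$

We have $\|y_k\|^2\le1+C/t$, by (15) for $k=1$ and by Lemma 1 for $k\ge2$. Admissibility of $H_t$ says that $\sum_k(y_k)_k=r$. Hence $\|y_k\|=1+O(1/t)$ for every $k$. Substituting these estimates into (15) yields

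$$\|z_1\|^2\le\frac Ct,\qquad\|z_{k+1}\|^2\le C\Big(\|z_k\|+\frac1{n_k}\Big)\quad(k<r).\tag{16}$$

Next, the $b_k$ row of $M_tH_t=\pi_tE$ reads

$$n_kz_k+x_kw_k+n_{k+1}w_{k+1}+x_{k+1}z_{k+1}=0,\tag{17}$$

with the last two terms absent when $k=r$. Suppose $k<r$ and $z_k\to0$, which holds for $k=1$ by (16). Then eventually $\|w_{k+1}\|\ge3/4$, and (17) gives

$$n_k\|z_k\|\ge\tfrac34n_{k+1}-2\ge\tfrac14n_{k+1}\ge1.\tag{18}$$

So (16) gives $\|z_{k+1}\|^2\le C\|z_k\|$, and $z_{k+1}\to0$. By induction, (18) holds for every $k<r$, and $\|z_k\|\le C\|z_1\|^{2^{1-k}}$ for every $k$. For $k=r$, (17) gives $n_r\|z_r\|=\|w_r\|/2\ge1/4$. Multiplying this with the inequalities $n_k\|z_k\|\ge n_{k+1}/4$, we obtain

$$4^{-r}\le n_1\prod_{k=1}^r\|z_k\|\le Ct\,\|z_1\|^{2-2^{1-r}}.$$

Finally, (17) with $k=1$ gives $n_1\|z_1\|\le2n_2+2\le3n_2$. Therefore

$$n_2\ge\frac{t\,\|z_1\|}C\ge\frac1C\,t^{\,1-1/(2-2^{1-r})}=\frac{t^{\gamma_r}}C.$$

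The number $n_2-\Gamma$ counts observations of the sources $u_2\pm b_2$, which lie outside the support of $\lambda^*$. This proves the theorem. □
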